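# A Budget Threshold at $n/2$ for Approximating Coreness Maximization through Edge Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

In Budget Limited Coreness Maximization (BLCM), at most $b$ edges are added to an $n$-vertex graph so that the total coreness grows as much as possible. The problem is known to be NP-hard to approximate within $1-1/e+\epsilon$. This paper replaces that constant with bounds that are tight for almost the whole range of polynomial budgets. Fix small constants $\delta,\eta,\epsilon>0$. For $n^\delta\le b\le(1/2-\eta)n$, we prove that it is NP-hard to distinguish optimal gain $0$ from optimal gain at least $n^{1-\epsilon}\sqrt b$. Hence no finite approximation ratio is possible unless P = NP. For $(1/2+\eta)n\le b\le n^{2-\delta}$, we give a polynomial-time algorithm with ratio $O(n/\sqrt b)$, and we prove that ratio $n^{1-\epsilon}/\sqrt b$ is NP-hard. Unless FPT = W[P], the algorithm's ratio cannot be improved in this range by any computable, nondecreasing, unbounded factor. We also show that deciding whether any gain is possible is W[P]-complete with parameter $b$. The algorithm applies to all graphs, and the hard instances are dense.

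## Keywords

$k$-core, Coreness Maximization, Edge Insertion, Hardness of Approximation

## 1 Introduction

The coreness of a vertex is a common measure of how firmly a user is engaged in a social network [3, 12]. An operator who can create a few new links would like to place them where they raise coreness the most. The **Budget Limited Coreness Maximization problem** (BLCM), introduced in [17], models this task. It asks for at most $b$ new edges that maximize the increase in coreness, summed over all vertices.

The main theoretical result of [17] is that BLCM is NP-hard to approximate within $1-1/e+\epsilon$. To our knowledge, this is the strongest known hardness result for the problem, and the algorithms of [17] carry no approximation guarantee. Hardness factors of $n^{1-\epsilon}$ are known for problems in which vertices are *anchored* [3, 15], but those problems have different operations and objectives.

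There are two difficulties in proving a strong bound for BLCM. First, every shell contributes to the objective and every missing edge may be inserted. A solution can therefore ignore the intended use of a gadget and collect gain from its auxiliary vertices. Second, $b$ edges can raise the coreness of many vertices by about $\sqrt b$ each. A tight reduction must produce this large cascade on yes-instances, while allowing almost nothing on no-instances.

We overcome both with a single reduction from monotone circuits. It builds a graph in which all vertices have the same coreness. A small satisfying assignment lifts a constant fraction of the vertices by many levels. If there is no small satisfying assignment, each increase of the maximum coreness costs almost $n/2$ edges. We then give an algorithm, Minimum-Degree Matching Insertion (MDMI), which shows that the constant $1/2$ and the size of the gap are best possible. For fixed $\delta,\eta,\epsilon>0$, the results are as follows.

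| Budget | Ratio achieved in polynomial time | Ratio ruled out |
|---|---|---|
| $n^\delta\le b\le(\frac12-\eta)n$ | none | every finite ratio, if P ≠ NP |
| $(\frac12+\eta)n\le b\le n^{2-\delta}$ | $O(n/\sqrt b)$ | $n^{1-\epsilon}/\sqrt b$, if P ≠ NP; $\;n/(\omega(n)\sqrt b)$, if FPT ≠ W[P] |

Here $\omega$ is any computable, nondecreasing, unbounded function. Thus, if P ≠ NP, the best ratio drops from infinity to about $\sqrt n$ as the budget passes from $(1/2-\eta)n$ to $(1/2+\eta)n$. Appendix B discusses related work and the origins of the tools we use.

## 2 Problem Definition and Hardness Analysis

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple undirected graph with $n=|V|$. The **$k$-core** $C^k(G)$ is the largest vertex set that induces a subgraph of minimum degree at least $k$. The **coreness** $core(v,G)$ is the largest $k$ with $v\in C^k(G)$. For a set $D$ of non-edges, let $G+D$ be the graph with $D$ inserted. The **coreness gain** of $D$ is

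$$g(D,G)=\sum_{v\in V}\big(core(v,G+D)-core(v,G)\big)=\sum_{K\ge1}\big(|C^K(G+D)|-|C^K(G)|\big).\tag{1}$$

All terms of both sums are nonnegative. We write $d(v)$ for the number of edges of $D$ at $v$, and $deg_G(v,S)$ for the number of $G$-neighbors of $v$ in $S$.

**Problem Statement.** Given $G$ and an integer $1\le b\le\binom n2$, BLCM asks for a set $D$ attaining $\mathrm{OPT}=\max_{|D|\le b}g(D,G)$.

An algorithm has *ratio* $\alpha$ if it always returns a set $D$ with $|D|\le b$ and $g(D,G)\ge \mathrm{OPT}/\alpha$. In this convention, [17] excludes constant ratios below $e/(e-1)$. A *budget function* is an integer function $b(n)$ computable in time polynomial in $n$. Inequalities imposed on a budget function need to hold only for large $n$.

### 2.2 Hardness Analysis

Throughout the paper, $\delta\in(0,1)$ and $\eta\in(0,1/2]$ are arbitrary fixed constants. Put

$$U(x)=n\left\lfloor (2+\eta)x/n\right\rfloor .$$

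Then $U(b)<3b$. Moreover, $U(b)=0$ whenever $b\le(1/2-\eta)n$, because $(2+\eta)(1/2-\eta)<1$.

**Theorem 2.1.** *Fix $0<\epsilon<\delta/2$ and a budget function with $n^\delta\le b(n)\le n^{2-\delta}$. On instances with $b=b(n)$, it is NP-hard to distinguish*

$$\mathrm{OPT}\ge n^{1-\epsilon}\sqrt b\qquad\text{from}\qquad \mathrm{OPT}\le U(b).$$

*For every fixed $\gamma\in(0,1)$, this remains true when the second case is strengthened to: $g(D,G)\le U(|D|)$ for all $D$ with $|D|\le 2^{(\log n)^{1-\gamma}}b$.*

The last sentence shows that a moderate excess of budget does not help. For example, when $b=\lfloor\sqrt n\rfloor$, it is NP-hard to obtain any gain with $2^{(\log n)^{1-\gamma}}b$ edges, even if $b$ edges can gain $n^{1-\epsilon}\sqrt b$.

A parameterized assumption removes the loss of $n^\epsilon$. The assumption FPT ≠ W[P] is implied by the usual FPT ≠ W[1].

**Theorem 2.2.** *Let $\omega$ be a computable, nondecreasing, unbounded function with positive integer values. Fix a budget function with $\omega(n)\le b(n)\le n^{2-\delta}$. Unless FPT = W[P], no polynomial-time algorithm distinguishes $\mathrm{OPT}\ge n\sqrt b/\omega(n)$ from $\mathrm{OPT}\le U(b)$ on instances with $b=b(n)$.*

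**Theorem 2.3.** *Deciding whether $\mathrm{OPT}>0$ is W[P]-complete with parameter $b$.*

All three theorems use the reduction in Section 3, and their proofs are in Appendix A. Together with the algorithm in Section 4, they give the following classification.

**Corollary 2.4.** *Fix a budget function $b=b(n)$.*

1. *If $n^\delta\le b\le(1/2-\eta)n$, then no polynomial-time algorithm has a finite ratio, unless P = NP.*
2. *If $(1/2+\eta)n\le b\le n^{2-\delta}$, then ratio $10n/(\eta\sqrt b)$ is achievable in polynomial time. Ratio $n^{1-\epsilon}/\sqrt b$ is not, for any fixed $\epsilon>0$, unless P = NP. Ratio $n/(\omega(n)\sqrt b)$ is not, for any $\omega$ as in Theorem 2.2, unless FPT = W[P].*

*Proof.* An algorithm with a finite ratio returns positive gain exactly when $\mathrm{OPT}>0$. So part 1 follows from Theorem 2.1 and $U(b)=0$.

The algorithm in part 2 is given by Theorem 4.2. For the lower bounds, apply Theorem 2.1 with some $\epsilon'<\min\{\epsilon,\delta/2\}$, and Theorem 2.2 with $\omega'(n)=\min\{\lceil\omega(n)/4\rceil,\lceil n/2\rceil\}$. In the first case of each theorem, an algorithm with the stated ratio would return gain at least $3b>U(b)$ for large $n$. It would therefore distinguish the two cases. □

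## 3 Gain Evaluation of Cascades

We first bound the gain of an arbitrary cascade. We then construct graphs in which a nearly maximal cascade encodes a satisfying assignment of a circuit.

### 3.1 General Cascading Effect Analysis

**Lemma 3.1.** *Every instance satisfies $\mathrm{OPT}\le5n\sqrt b$.*

*Proof.* Let $|D|\le b$, $\lambda=\sqrt{2b}$ and $W=\{v:d(v)>\lambda\}$. Then $|W|\le\lambda$. Suppose $v\notin W$ has coreness $K$ in $G+D$. The set $C^K(G+D)\setminus W$ contains $v$ and induces minimum degree at least $K-|W|-\lambda$ in $G$. So $v$ gains at most $2\lambda$. Each vertex of $W$ gains at most $n$. The total is at most $3\lambda n\le5n\sqrt b$. □

Thus the empty solution has additive error at most $5n\sqrt b$. By Theorem 2.1, additive error $n^{1-\epsilon}\sqrt b$ is NP-hard for all the budgets covered by that theorem.

### 3.2 Circuit Cascading Effect Analysis

*3.2.1 Circuit Template.* A *monotone circuit* $\Phi$ has input gates and AND and OR gates of fan-in two, and it has no constants. We may assume that its output $o$ is not an input, and that $o$ is the only gate without an outgoing wire. A set of inputs *satisfies* $\Phi$ if setting exactly these inputs to true makes $o$ true. Let $\tau(\Phi)\ge1$ be the minimum size of a satisfying set.

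We turn $\Phi$ into an undirected graph $H$, whose vertices we call *nodes*. Every gate is a node. For each wire $e$ from gate $u$ to gate $w$, add nodes $e^0,e^1,e^2$ and the edges

$$ue^1,\quad ue^2,\quad e^1e^0,\quad e^2e^0,\quad e^0w.$$

Each node has a *demand* $c(\cdot)$. Wire nodes have demand 2. A gate with $f$ outgoing wires has demand $2f$ if it is an input, $2f+1$ if it is an OR gate, and $2f+2$ if it is an AND gate. Thus $1\le c(u)\le deg_H(u)$ for every node, and $c(x)=deg_H(x)$ for every input $x$. A set $A$ of nodes is *stable* if every $u\in A$ has at least $c(u)$ neighbors in $A$.

**Lemma 3.2.** *A set $T$ of inputs satisfies $\Phi$ if and only if some stable set contains $o$ and has exactly $T$ as its set of inputs.*

*3.2.2 Parameters.* Let $\nu=|V(H)|$ and $q=\lceil12/\eta\rceil$. Take an integer $1\le r\le\nu$, a real number $\rho\ge1$, a budget $b$ and an even integer $M$ such that

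$$b\ge50r^3,\qquad M\ge80\rho\nu^2\sqrt b.\tag{2}$$

Here $r$ is the target size of a satisfying set, and $\rho$ is the factor by which a solution may exceed the budget. Define

$$k=16q\nu M,\qquad n=\frac{(2q+7)k}{4},\qquad s=\left\lfloor\sqrt{2b/r}\right\rfloor,\qquad t=\left\lfloor\frac{s}{10r}\right\rfloor .\tag{3}$$

By (2), we have $s\ge10r$, so $t\ge1$. Also $\sqrt{b/r}\le s\le\sqrt{2b}$ and $t\ge s/(20r)$. It follows that

$$t\ge\frac{\sqrt b}{20r^{3/2}},\qquad \nu s\le M,\qquad t\le \frac M{10},\qquad 4\rho b\le tM.\tag{4}$$

Finally, $2b<r(s+1)^2$ and $\frac{s+1}{s-2t}\le\frac{10r+1}{10r-2}\le1+\frac3{8r}$. Since $(1+\frac3{8r})^2<1+\frac1r$, we get

$$2b<(r+1)(s-2t)^2.\tag{5}$$

*3.2.3 Construction.* The graph $G$ has three parts.

- **Circuit part $R$.** It contains a set $V_u$ of $2M$ vertices for each node $u$, and a set $I_x$ of $s$ vertices for each input $x$. Put $I=\bigcup_xI_x$. Then $s\le|I|\le M$ and $M\le|R|\le3\nu M\le k/16$.
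- **Hub $Y\cup Z$.** Here $|Z|=k-M$ and $|Y|=3k/4+M-|R|$. So $11k/16\le|Y|\le3k/4$.
- **Ring $P$.** It consists of blocks $P_0,\dots,P_{q-1}$ of $k/2$ vertices each, indexed modulo $q$.

The sizes add up to $n$. To *join* two sets means to add all edges between them. The edges of $G$ are as follows.

1. Join $V_u$ to $V_w$ for each edge $uw$ of $H$. Join $I_x$ to $V_x$ for each input $x$.
2. Join $Y$ to $V_o\cup Z$. Split $Z$ into two equal halves and join them to each other.
3. Fix an order on $Z$. Join $V_u$ to the first $z(u)$ vertices of $Z$, and join $I$ to the first $z_I$ vertices of $Z$, where
$$z(u)=\begin{cases}k+t-s-2Mc(u)&\text{if $u$ is an input,}\\ k+M-|Y|-2Mc(u)&\text{if }u=o,\\ k+M-2Mc(u)&\text{otherwise,}\end{cases}\qquad z_I=k+t-(s-1)-2M.$$
4. Join $P_j$ to $P_{j+1}$ for every $j$. Choose $P'\subseteq P_0$ and $P''\subseteq P_1$, each of size $|I|$. Delete the edges between $P'$ and $P''$, and join $I$ to $P'\cup P''$.

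Since $2M\le2Mc(u)\le k/16$, all numbers in step 3 lie between $0$ and $|Z|$. We record the degrees.

- **(D1)** A vertex of $V_u$ has $2M$ neighbors in $V_w$ for each $H$-neighbor $w$ of $u$. Its remaining neighbors number $k+t-2Mc(u)$ if $u$ is an input, and they lie in $Z\cup I_u$. Otherwise they number $k+M-2Mc(u)$ and lie in $Y\cup Z$. In particular, for an input $x$, the vertices of $V_x$ have degree exactly $k+t$.
- **(D2)** A vertex of $I_x$ has $k+t-(s-1)$ neighbors in $Z\cup V_x$. Its other $2|I|$ neighbors lie in $P$.
- **(D3)** A vertex of $Y$ has degree $k+M$. A vertex of $Z$ has $(k-M)/2+|Y|\ge k+M$ neighbors in the hub.
- **(D4)** A vertex of $P$ has degree exactly $k$.

Thus $G$ has minimum degree $k$.

The idea is that the ring keeps $I$ in the $k$-core but is peeled away at level $k+1$, unless one pays for nearly all of it. Without the ring, keeping $I_x$ costs about as much as inserting a clique on it. The circuit part needs the hub, and the hub needs the output set $V_o$.

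*3.2.4 Gain of the Construction.* In the next two lemmas, $D$ is any set of at most $\rho b$ non-edges, $h\ge1$ is an integer, and $S=C^{k+h}(G+D)$ is nonempty.

**Lemma 3.3.** *Either $h\le(2+\eta)|D|/n$ or $|S\cap P|\le t$.*

**Lemma 3.4.** *If $|S\cap P|\le t$, then $\tau(\Phi)\le2|D|/(s-2t)^2$.*

Lemmas 3.2–3.4 are proved in Appendix A. They yield the gap. Put $\kappa=5(2q+7)$, which depends only on $\eta$.

**Theorem 3.5.** *Under (2), every vertex of $G$ has coreness $k$, and:*

1. *if $\tau(\Phi)\le r$, then $\mathrm{OPT}\ge n\sqrt b/(\kappa r^{3/2})$;*
2. *if $\tau(\Phi)\ge\rho(r+1)$, then $g(D,G)\le U(|D|)$ for every $D$ with $|D|\le\rho b$.*

*Proof.* Every coreness is at least the minimum degree $k$. If $C^{k+1}(G)$ were nonempty, Lemmas 3.3 and 3.4 with $D=\emptyset$ and $h=1$ would give $\tau(\Phi)=0$. This is impossible, so every coreness equals $k$.

For part 1, let $T$ be a satisfying set with $|T|\le r$, and let $A$ be the stable set from Lemma 3.2. Let $D$ consist of a clique on $I_x$ for each $x\in T$. Then $|D|\le rs^2/2\le b$. By (D1)–(D3) and stability, the set

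$$Y\cup Z\cup\bigcup_{u\in A}V_u\cup\bigcup_{x\in T}I_x$$

induces minimum degree at least $k+t$ in $G+D$. It has more than $k$ vertices, so $g(D,G)\ge kt$. By (3) and (4), $kt\ge n\sqrt b/(\kappa r^{3/2})$.

For part 2, let $k+h$ be the maximum coreness of $G+D$, so that $g(D,G)\le nh$. If $h=0$, we are done. Otherwise, (5) gives

$$2|D|/(s-2t)^2<\rho(r+1)\le\tau(\Phi).$$

Lemma 3.4 then shows that $|S\cap P|>t$, and Lemma 3.3 gives $h\le\lfloor(2+\eta)|D|/n\rfloor$. □

## 4 Minimum-Degree Matching Insertion (MDMI)

MDMI has two phases. The first raises the minimum degree and earns at least one unit of gain per edge. The second handles the few highest cores, where raising the minimum degree can cost substantially more than $n/2$ edges. Let $\ell=\lceil1/\eta\rceil$.

### 4.1 Raising the Minimum Degree

We use Vizing's theorem: a simple graph of maximum degree $\Delta$ has a proper edge coloring with $\Delta+1$ colors, and one can be found in polynomial time [14].

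**Lemma 4.1.** *Let $G'$ be an $n$-vertex graph with minimum degree $j<n-\ell$. In polynomial time, one can find a set $F$ of non-edges whose insertion raises the minimum degree, with $|F|\le(1+\eta)n/2$ and $g(F,G')\ge|F|$.*

*Proof.* Let $X$ be the set of vertices of degree $j$. The complement of $G'$ has maximum degree $\Delta=n-1-j\ge\ell$, attained exactly on $X$. Color its edges properly with $\Delta+1$ colors. Each vertex of $X$ misses exactly one color. So some color class is a matching that misses $p\le n/(\Delta+1)\le\eta n$ vertices of $X$.

Let $F$ consist of the edges of this matching that meet $X$, together with one non-edge of $G'$ at each of the $p$ missed vertices. Then $F$ covers $X$, and

$$|F|\le|X|,\qquad |F|\le(n-p)/2+p\le(1+\eta)n/2.$$

Each vertex of $X$ has coreness $j$ in $G'$, while $G'+F$ has minimum degree at least $j+1$. Hence $g(F,G')\ge|X|\ge|F|$. □

### 4.2 MDMI Algorithm

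For a vertex set $S$ with $|S|>K$, let $F(S,K)$ be a smallest set of non-edges inside $S$ whose insertion gives $G[S]$ minimum degree at least $K$. The non-edges left uninserted form a subgraph of the complement of $G[S]$ with degrees at most $|S|-1-K$ and as many edges as possible. Such a degree-constrained subgraph can be found in polynomial time [11], and therefore so can $F(S,K)$.

**Algorithm 1:** MDMI $(G,b)$

```
Input : A graph G = (V, E), a budget b
Output: D, a set of at most b inserted edges
1  D ← ∅
2  while G + D has minimum degree less than n − ℓ do
3      F ← the set given by Lemma 4.1 for G + D
4      if |D| + |F| > b then return D
5      D ← D ∪ F
6  foreach integer K ≥ 1 with n − ℓ < K < n do
7      foreach S ⊆ V with |S| > K do
8          F ← F(S, K), computed in the original graph G
9          if |F| ≤ b and g(F, G) > g(D, G) then D ← F
10 return D
```

**Theorem 4.2.** *MDMI runs in time $n^{O(1/\eta)}$. If $b\ge(1/2+\eta)n$, it has ratio $10n/(\eta\sqrt b)$.*

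*Proof.* The while loop runs at most $n$ times, and each set $S$ in Line 7 omits fewer than $\ell$ vertices. This gives the running time.

Suppose the algorithm returns in Line 4. Summing Lemma 4.1 over the completed rounds gives

$$g(D,G)\ge|D|>b-\frac{(1+\eta)n}2\ge\frac{\eta b}{1+2\eta}\ge\frac{\eta b}2.$$

The ratio now follows from Lemma 3.1.

Otherwise, let $g_0$ be the returned gain and let $D^*$ be optimal. Expand $g(D^*,G)$ by the second sum in (1). The while loop put every vertex in the $K$-core for all $K\le n-\ell$. So the terms with $K\le n-\ell$ total at most $g_0$.

There are at most $\ell-1$ remaining terms. For such a level $K$, put $S=C^K(G+D^*)$. If $S$ is empty, the term is zero. If not, then $|S|>K$ and $|F(S,K)|\le|D^*|\le b$. By (1), this candidate has gain at least $|S|-|C^K(G)|$, so the term is at most $g_0$.

Therefore $\mathrm{OPT}\le\ell g_0$. Finally, $\ell\le2/\eta\le10n/(\eta\sqrt b)$, because $b\le n^2$. □

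## 5 Conclusions

Assuming P ≠ NP, BLCM has no finite approximation ratio for $n^\delta\le b\le(1/2-\eta)n$. For $(1/2+\eta)n\le b\le n^{2-\delta}$, MDMI achieves ratio $O(n/\sqrt b)$. This ratio is optimal up to $n^\epsilon$ if P ≠ NP, and up to an arbitrarily slowly growing computable factor if FPT ≠ W[P].

We do not determine where, within the window $b=(1/2+o(1))n$, a finite ratio first becomes possible. We also do not determine the best ratio on sparse graphs, since our hard instances have minimum degree $\Omega(\eta n)$. Unbounded coreness is necessary for the gap at zero. In a non-complete graph with maximum coreness $k_{max}$, completing a clique on $k_{max}+2$ vertices gives positive gain. So for bounded $k_{max}$, exhaustive search over boundedly many edges decides whether $\mathrm{OPT}>0$.

## A Proofs of Theorems

**Proof of Lemma 3.2:** Suppose $T$ satisfies $\Phi$. Let $A$ contain the true gates and the three nodes of every wire that leaves a true gate. Each wire node in $A$ has at least two neighbors in $A$. A true gate with $f$ outgoing wires has $2f$ neighbors in $A$ on those wires, plus one for each incoming wire from a true gate. So $A$ is stable, contains $o$, and has input set $T$.

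Conversely, let $A$ be stable with $o\in A$ and input set $T$. Let $e$ be a wire from $u$ to $w$. If $e^0\in A$, then $e^1\in A$ or $e^2\in A$, and hence $u\in A$. The outgoing wires of a gate supply at most $2f$ neighbors. So an AND gate in $A$ has both predecessors in $A$, and an OR gate in $A$ has at least one. By induction in topological order, every gate in $A$ is true under $T$. This includes $o$. □

The next two proofs use $\sum_vd(v)=2|D|\le2\rho b$ and the inequality

$$deg_G(v,S)\ge k+h-d(v)\qquad\text{for all }v\in S.\tag{6}$$

**Proof of Lemma 3.3:** Let $W'=\{v:d(v)\ge M\}$. By (4), $|W'|\le2\rho b/M\le t$. If $S\cap P\subseteq W'$, we are done.

Otherwise, take $v\in(S\cap P_j)\setminus W'$ for some $j$. By (D4) and (6), fewer than $M$ of its $G$-neighbors lie outside $S$. It is adjacent to all but at most $|I|\le M$ vertices of $P_{j+1}$. Hence

$$|S\cap P_{j+1}|\ge k/2-2M>|W'|.$$

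So $P_{j+1}$ also contains a vertex of $S\setminus W'$. Repeating the argument around the ring gives the same bound for every block. Using $n=qk/2+7k/4$, $2qM\le k/4$ and $q\ge12/\eta$, we obtain

$$|S\cap P|\ge \frac{qk}2-2qM\ge n-2k\ge\Big(1-\frac4q\Big)n\ge\frac{2n}{2+\eta}.$$

By (D4) and (6), every $v\in S\cap P$ has $d(v)\ge h$. Thus $2|D|\ge2hn/(2+\eta)$. □

**Proof of Lemma 3.4:** Let $W=\{v:d(v)\ge t\}$. By (4), $|W|\le2\rho b/t\le M/2$. Call the vertices of $S\setminus W$ *light*. By (6), every light vertex satisfies

$$deg_G(v,S)>k-t>k-M/2.\tag{7}$$

Let $A$ be the set of nodes $u$ such that $V_u$ contains a light vertex.

*Step 1: $o\in A$.* Suppose not, so that $S\cap V_o\subseteq W$. A vertex of $Y$ then has at most $|Z|+|W|\le k-M/2$ $G$-neighbors in $S$. By (7), $S\cap Y\subseteq W$. Next, a vertex of $Z$ has at most $k/2+|R|+|W|\le k-M/2$ $G$-neighbors in $S$, so $S\cap Z\subseteq W$ as well. Therefore

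$$|S|\le|R|+|W|+|S\cap P|\le k/16+M<k.$$

This is impossible for a nonempty $(k+h)$-core.

*Step 2: $A$ is stable.* Let $u\in A$, and let $v\in V_u$ be light. The sets $V_w$ with $w\notin A$ together contain at most $|W|$ vertices of $S$. If $u$ had at most $c(u)-1$ neighbors in $A$, then (D1) and $t\le M$ would give

$$deg_G(v,S)\le\big(k+M-2Mc(u)\big)+2M\big(c(u)-1\big)+|W|\le k-M/2.$$

This contradicts (7). By Lemma 3.2, the set $T$ of inputs in $A$ satisfies $\Phi$.

*Step 3: every input in $T$ is expensive.* Let $x\in T$, and let $v\in V_x$ be light. Its degree in $G$ is exactly $k+t$. By (7), fewer than $2t$ of its $G$-neighbors lie outside $S$. Since $v$ is adjacent to all of $I_x$, we have $|S\cap I_x|\ge s-2t$.

By (D2) and $|S\cap P|\le t$, every $w\in S\cap I_x$ satisfies

$$deg_G(w,S)\le k+t-(s-1)+t=k+1-(s-2t).$$

So $d(w)\ge s-2t$ by (6). Summing over the disjoint sets $I_x$ with $x\in T$ gives

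$$2|D|\ge|T|(s-2t)^2\ge\tau(\Phi)(s-2t)^2. \qquad\square$$

The remaining proofs use three known facts about a monotone circuit $\Phi$ with $N$ gates and a positive integer $r$.

- **(F1)** Deciding whether $\tau(\Phi)\le r$ is NP-hard, since it includes Vertex Cover.
- **(F2)** Deciding whether $\tau(\Phi)\le r$ is W[P]-complete with parameter $r$ [1]; see also [8, 9].
- **(F3)** For every fixed $\gamma'\in(0,1)$, it is NP-hard to distinguish $\tau(\Phi)\le r$ from $\tau(\Phi)\ge2^{(\log N)^{1-\gamma'}}r$ [7].

We may assume that $r$ is at most the number of inputs. Then $r\le N\le\nu\le7N$ and $\nu\ge2$. By (3), $n=4q(2q+7)\nu M$. So $n$ is determined by $\Phi$ and $M$, and we may choose $b=b(n)$ afterwards. When $b\le n^{2-\delta}$, the second condition in (2) follows from

$$n^{\delta/2}\ge320q(2q+7)\rho\nu^3.\tag{8}$$

**Proof of Theorem 2.1:** Take $(\Phi,r)$ from (F1). Set $\rho=1$ and $M=2\nu^a$, where $a$ is a sufficiently large constant. Then $n\ge\nu^a$, and $n$ is polynomial in $N$. For large $a$, the assumed bounds on $b(n)$ hold, and so do (8) and

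$$b(n)\ge n^\delta\ge50r^3,\qquad n^\epsilon\ge\kappa r^{3/2}.$$

Thus Theorem 3.5 applies. If $\tau(\Phi)\le r$, then $\mathrm{OPT}\ge n^{1-\epsilon}\sqrt b$. Otherwise $\tau(\Phi)\ge r+1$, and $\mathrm{OPT}\le U(b)$ because $U$ is nondecreasing.

For the stronger statement, take $(\Phi,r)$ from (F3) with $\gamma'=\gamma/2$, and set $\rho=2^{(\log n)^{1-\gamma}}$. Since $\rho\le n^{\delta/4}$ for large $n$, inequality (8) still holds for large $a$. Since $\log n=O(\log N)$, all sufficiently large no-instances satisfy

$$\tau(\Phi)\ge2^{(\log N)^{1-\gamma/2}}r\ge2\rho r\ge\rho(r+1).$$

Theorem 3.5 again gives both cases. □

**Proof of Theorem 2.2:** Take $(\Phi,r)$ from (F2). Compute the least $n_0=n_0(r)$ with $\omega(n_0)\ge50\kappa r^3$. Set $\rho=1$ and $M=2\max\{n_0,\nu^a\}$, where the constant $a$ is large enough for (8) and for the assumed bounds on $b(n)$. Then $n\ge n_0$, so $b(n)\ge\omega(n)\ge50\kappa r^3$, and (2) holds.

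By Theorem 3.5, $\mathrm{OPT}\ge n\sqrt b/\omega(n)$ if $\tau(\Phi)\le r$, and $\mathrm{OPT}\le U(b)$ otherwise. The graph has at most $n_0(r)N^{O(1)}$ vertices. A polynomial-time algorithm that distinguishes the two cases would therefore put the problem in (F2) in FPT. □

**Proof of Theorem 2.3:** A set of at most $b$ edges can be guessed with $O(b\log n)$ bits and checked in polynomial time. This places the problem in W[P] [9].

For hardness, take $(\Phi,r)$ from (F2). Set $\eta=1/2$, $\rho=1$, $b=50r^3$ and $M=2\lceil40\nu^2\sqrt b\rceil$. Then (2) holds and $G$ has polynomial size. Also $n\ge M>3b$, so $U(b)=0$. By Theorem 3.5, $\mathrm{OPT}>0$ if and only if $\tau(\Phi)\le r$. □

## B Related Work

The closest work is [17], which introduced BLCM, proved its $1-1/e+\epsilon$ hardness by a reduction from Maximum Coverage, and proposed greedy heuristics.

Bhawalkar et al. [3] introduced the anchored $k$-core problem and proved $n^{1-\epsilon}$ inapproximability for $k\ge3$. Chitnis et al. [5] proved further parameterized hardness for it. Linghu et al. [12] studied total coreness gain under anchoring. Teng et al. [15] proved W[2]-hardness and $n^{1-\epsilon}$ inapproximability for maximizing the number of vertices whose coreness increases under anchoring.

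For edge insertion with one prescribed level $k$, Chitnis and Talmon [6] proved NP-hardness and W[1]-hardness, and Zhou et al. [16] proved APX-hardness. Fomin et al. [10] gave exact algorithms on sparse graph classes. Loewner [13] proved logarithmic inapproximability for the number of edges needed to lift a given vertex into the $k$-core, when $k$ is part of the input. These objectives ignore gains at the other levels, which a reduction to BLCM must also control.

Several of our tools have earlier origins. Simulating monotone circuits by core peeling goes back to Anderson and Mayr [2]. Abrahamson et al. [1] proved W[P]-completeness for a related vertex-deletion problem. The wire gadget in Section 3.2.1 is a variant of Chen's one-way gadget for target set selection [4]. Charging inserted edges to degree deficiencies is standard, as is rerouting edges without changing degrees; both appear in [10]. The factor $2^{(\log n)^{1-\gamma}}$ in Theorem 2.1 is inherited from Dinur and Safra [7]. The contributions of this paper are the ring, hub and input construction, its analysis against arbitrary insertions at all levels, and the algorithm that matches the resulting bounds.
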